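# A Max-Flow Min-Cut Theorem for Learning the Influence of Diverse Senders over Weak Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In social learning over a weak graph, the sending sub-networks dictate the opinions of the receiving agents. The belief decay rates at one receiving agent are known to determine the influence of $S$ senders only if there are $H\ge S$ hypotheses. We show that this inequality is one instance of a cut condition on the graph. Suppose that several receiving agents are monitored, that every sender reaches one of them, and that log-likelihood ratios have finite fourth moments. Suppose also that the senders are uncorrelated, and that the observer knows the mean of each sender's evidence and its covariance up to scale. For $H\ge5$, sufficiently diverse models and generic parameters, all influences are learnable *if and only if the senders can be routed to the monitors with at most $H$ paths through any agent*. Thus $K$ well-placed monitors resolve $KH$ senders without knowledge of the graph. When the condition fails, systems with different influences produce identical monitored beliefs. The equivalence is false for $H\le4$. For unknown sender models with pairwise non-proportional covariances, the exact generic condition is the existence of disjoint paths.

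## 1. Introduction and Related Work

In social learning, agents update their beliefs about a finite set of hypotheses with private data and then pool them with the beliefs of their neighbors [3], [4]. Over a *weak graph*, some sub-networks send information and receive none. These *senders* determine what all other agents eventually believe [5], [6].

Matta, Bordignon, Santos and Sayed [1], [2] posed the reverse problem: can the beliefs of receiving agents reveal how much each hidden sender influences them? They used the limiting decay rates of one agent's beliefs, and found that $H\ge S$ is necessary and, for diverse models, sufficient. This is restrictive, since a public debate may have few alternatives and many sources. Repeating their method at more agents does not help, because each new agent adds $H$ equations and $S$ unknowns.

We consider any set of monitored agents and allow any function of their belief streams. For a set $T$ of senders, let $\kappa(T)$ be the smallest number of receiving agents that separate $T$ from the monitors. Our main result, Theorem 2, states that all influences are learnable if and only if

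$$
|T|\le H\,\kappa(T)\quad\text{for every set }T\text{ of senders}. \tag{1}
$$

Each agent therefore acts as a channel with room for $H$ senders. With one monitor, (1) reads $H\ge S$.

The theorem holds for generic parameters, $H\ge5$ and sufficiently diverse models. Beyond the assumptions of [1], it requires finite fourth moments, uncorrelated senders, and knowledge of their covariances up to scale. Four results complete it:

- The necessity of (1) needs neither genericity nor diversity, and holds sample path by sample path (Theorem 1).
- The diversity requirement and the bound $H\ge5$ cannot be lowered (Theorem 3).
- For the perturbed Gaussian model of [1], condition (1) with $H-2$ in place of $H$ generically permits learning by linear algebra, even with correlated senders (Theorem 4).
- For unknown, uncorrelated senders with non-proportional covariances, the capacity of an agent drops from $H$ to $1$ (Theorem 5).

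The additional information comes from fluctuations. Every monitor inherits the random fluctuations of a sender in proportion to that sender's influence. Their covariance can thus determine each sender's influence profile up to one scalar. The $KH$ equations of [1] then contain only $S$ unknowns.

Other work on hidden influence uses different observations. The method of [7] uses the beliefs of all agents. Network tomography [8] recovers links among the observed nodes. The identifiability results of [9] allow no more hidden than observed components. Tyloo [10] approximately reconstructs several hidden leaders when all followers are observed, the leaders have short memory and symmetric couplings, and no two leaders share a follower. The closest graph criterion is that of Hendrickx, Gevers and Bazanella [11]. They characterize identifiability by disjoint paths when the graph is known and every node receives a known excitation.

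We borrow several tools. The relation between generic rank and disjoint paths is classical (see [11]), as is the relation between generic tensor products and unions of independent sets [12], [13]. The long-run covariance is a standard device for common trends [14]. Recovering more sources than sensors from covariances is a tensor decomposition problem [15]. Generic uniqueness results such as [16] do not apply here, because bottlenecks force linear dependencies among the influence profiles. We handle these by a degeneration argument, with a criterion inspired by the tangential contact method of [17]. The converse adapts Doob's $h$-transform. The algorithms of Theorems 4 and 5 are versions of MUSIC [18] and of simultaneous diagonalization [19].

## 2. Background and Problem Setting

There are $N$ agents and $H\ge2$ hypotheses. Agent $k$ observes data $\boldsymbol\xi_{k,i}$ at time $i$ and uses likelihoods $L_k(\cdot|\theta)$. Bold symbols denote random quantities. The vector of all agents' data is i.i.d. over time, and initial beliefs are deterministic and positive. Beliefs evolve as

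$$
\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad
\boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}}.
$$

The matrix $A=[a_{\ell k}]$ is left-stochastic, and the graph has an edge $\ell\to k$ when $a_{\ell k}>0$. Define vectors in $\mathbb R^{H-1}$ by

$$
\boldsymbol\lambda_{k,i}(\theta)=\log\frac{\boldsymbol\psi_{k,i}(\theta)}{\boldsymbol\psi_{k,i}(H)},\qquad
\boldsymbol z_{k,i}(\theta)=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta)}{L_k(\boldsymbol\xi_{k,i}|H)},\qquad\theta<H.
$$

With $\pi_k$ denoting the initial log-belief ratios,

$$
\boldsymbol\lambda_{k,1}=\pi_k+\boldsymbol z_{k,1},\qquad
\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}\boldsymbol\lambda_{\ell,i-1}+\boldsymbol z_{k,i}. \tag{2}
$$

A *system* is a choice of weights, initial beliefs, data distributions and likelihoods. As in [1], the true distribution need not be one of the likelihoods.

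Any integrable random vector $\boldsymbol z$ can then occur in (2). To see this, use $\boldsymbol z$ itself as the datum and put $z(H)=0$. Give $L(\cdot|\theta)$ the density $e^{z(\theta)}/\sum_{\theta'}e^{z(\theta')}$ with respect to the law of $\boldsymbol z$, and place the remaining mass on an extra symbol. All Kullback-Leibler (KL) divergences from the true law are finite.

The agents are divided into senders $\mathcal N_1,\dots,\mathcal N_S$ and receiving agents. Each sender is a strongly connected sub-network with at least one self-loop and no incoming edge from outside. Each receiving agent is reachable from some sender.

Consider the random walk that moves from $k$ to $\ell$ with probability $a_{\ell k}$. The *influence* $x_{sk}$ is the probability that the walk started at $k$ is absorbed in $\mathcal N_s$. This is the aggregate weight of [1]. It satisfies

$$
x_{sk}=\sum_\ell a_{\ell k}x_{s\ell},\qquad\sum_sx_{sk}=1. \tag{3}
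$$

It is the only solution of the first equation that equals $1$ on $\mathcal N_s$ and $0$ on the other senders.

The powers $A^i$ converge geometrically. Their limit has $(\ell,k)$ entry $p_\ell x_{sk}$ for $\ell\in\mathcal N_s$, where $(p_\ell)_{\ell\in\mathcal N_s}$ is the Perron probability vector of that sender. Its other entries vanish [5]. Define the *evidence* of sender $s$ and its moments by

$$
\boldsymbol w_{s,i}=\sum_{\ell\in\mathcal N_s}p_\ell\boldsymbol z_{\ell,i},\qquad
d_s=\mathbb E\boldsymbol w_{s,i},\qquad
\Gamma_s=\operatorname{Cov}(\boldsymbol w_{s,i}),\qquad
c_s=\begin{bmatrix}1\\d_s\end{bmatrix}.
$$

For a homogeneous sender, $d_s$ lists the differences of KL divergences used in [1].

The observer sees the shared beliefs $\boldsymbol\psi_{k,i}$ on a set $\mathcal M$ of $K$ receiving agents, the *monitors*. The goal is to learn the profiles $x_s=(x_{sk})_{k\in\mathcal M}$, which form the $K\times S$ matrix $X$. The following assumption is in force throughout.

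**Assumption 1 (Moments and Visibility).** Every $\boldsymbol z_{k,i}$ has finite fourth moments, and every sender has a path to some monitor. □

Put $\delta_i=(\log i)^3/\sqrt i$. Constants in error bounds may depend on the system.

**Lemma 1 (Observable Statistics).** *The monitored beliefs up to time $i$ give estimates of*

$$
y=\sum_sx_s\otimes c_s,\qquad
C=\operatorname{Cov}\Big(\sum_sx_s\otimes\boldsymbol w_{s,1}\Big) \tag{4}
$$

*whose errors are almost surely $o(\delta_i)$.*

*Proof.* Let $P_j$ consist of the monitored rows of $(A^\top)^j\otimes I$. Put $P_{-1}=0$ and $G_j=P_j-P_{j-1}$. Then $G_j$ decays geometrically, and $(\sum_jG_j)\boldsymbol z_i=\sum_sx_s\otimes\boldsymbol w_{s,i}$, where $\boldsymbol z_i$ stacks all agents.

By (2), the increment of the monitored log-belief ratios at time $i\ge2$ is

$$
G_{i-1}\pi+\sum_{j=0}^{i-1}G_j\boldsymbol z_{i-j}.
$$

Up to a geometrically small error in $L^4$, this is the stationary process $\sum_{j\ge0}G_j\boldsymbol z_{i-j}$. Its mean $\sum_sx_s\otimes d_s$ determines $y$, by (3). Its autocovariances decay geometrically and sum to $C$, and its fourth cumulants are absolutely summable.

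Consequently, the sample mean and the sample autocovariances from $n$ increments have $L^2$ error $O(n^{-1/2})$, uniformly over lags at most $n/2$. Summing over lags of absolute value at most $(\log n)^2$ estimates $C$ with $L^2$ error $O((\log n)^2/\sqrt n)$.

At time $i$, use the largest $n=2^r<i$. By Chebyshev's inequality, an error larger than $\varepsilon\delta_n$ has probability $O(\varepsilon^{-2}r^{-2})$. The Borel-Cantelli lemma completes the proof. ∎

We also use a standard perturbation fact. If a matrix is known with error $O(\delta_i)$, discarding singular values below $\sqrt{\delta_i}$ eventually gives its exact rank. It also gives the pseudoinverse and the projector onto the kernel with error $O(\delta_i)$. We call this *thresholding*.

## 3. Topology Learning

A *$q$-routing* is a collection of paths that start at distinct senders, continue through receiving agents, and end at monitors. Each receiving agent, monitors included, may lie on at most $q$ paths. Let $F_q(T)$ be the largest size of a $q$-routing from a set $T$ of senders. We write $F_q$ when $T$ contains all senders.

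Recall that $\kappa(T)$ is the smallest number of receiving agents, monitors allowed, that meet every path from $T$ to $\mathcal M$. The integral max-flow min-cut theorem gives

$$
F_q(T)=\min_{T'\subseteq T}\big\{|T\setminus T'|+q\,\kappa(T')\big\}. \tag{5}
$$

Thus (1) is equivalent to $F_H=S$, which can be checked by one flow computation.

Let $a$ denote the weights used by the receiving agents. For a fixed graph, $a$ ranges over a product of open simplices and determines $X$. "Almost every" refers to Lebesgue measure.

**Lemma 2 (Ranks and Routings).**

1. *For all weights and all vectors $v_s\in\mathbb R^q$, the rank of $\{x_s\otimes v_s:s\in T\}$ is at most $F_q(T)$.*
2. *For almost every $a$, whenever $F_q(T)=|T|$, the family $(x_s)_{s\in T}$ can be split into $q$ linearly independent sets.*
3. *Fix such an $a$. Let $v(\cdot)$ be real-analytic on a connected open set, with values spanning $\mathbb R^q$. Then $\{x_s\otimes v(\alpha_s):s\in T\}$ has rank $F_q(T)$ for almost every $(\alpha_s)_{s\in T}$.*

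*Proof.* Suppose that $Z$ separates $T'$ from $\mathcal M$. Condition the walk on its first visit to $Z$. This expresses every $x_s$, $s\in T'$, as a combination of the same $|Z|$ vectors of hitting probabilities. Hence these profiles span at most $\kappa(T')$ dimensions, and part 1 follows from (5).

For part 2, take any set $T'$ and a $1$-routing from it of size $F_1(T')$. Let each receiving agent on these paths give weight one to its predecessor, and leave the other weights positive. The walk is still absorbed almost surely. The rational function $a\mapsto X$ is therefore continuous at this boundary point, where $X$ contains an identity submatrix of order $F_1(T')$. The corresponding minor is nonzero almost everywhere, so

$$
\operatorname{rank}(x_s)_{s\in T'}\ge F_1(T')
$$

for almost every $a$ and all $T'$.

If $F_q(T)=|T|$, then (5) gives $\kappa(T'')\ge|T''|/q$ for all $T''\subseteq T$. A second use of (5) gives $F_1(T')\ge|T'|/q$ for all $T'\subseteq T$. Horn's theorem [12] states that a finite family of vectors splits into $q$ independent sets if every subfamily of size $n$ has rank at least $n/q$. This proves part 2.

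For part 3, split the senders served by a maximum $q$-routing into $q$ sets with independent profiles. Choose $q$ parameter values at which $v$ forms a basis, and assign one value to each set. The resulting $F_q(T)$ tensor products are independent. Some minor of that order is thus a nonzero analytic function, and it vanishes only on a null set. ∎

The next theorem turns a rank deficiency into an obstruction for every estimator.

**Theorem 1 (Necessary Condition for Topology Learning).** *Consider any system, and let $\gamma\in(-1,\infty)^S$ satisfy*

$$
\sum_s\gamma_s\,x_s\otimes c_s=0. \tag{6}
$$

*There is a second system, on the same graph and probability space, in which the monitors have identical beliefs at all times and*

$$
d_s'=d_s,\qquad
\Gamma_s'=\frac{\Gamma_s}{(1+\gamma_s)^2},\qquad
x_s'=(1+\gamma_s)x_s. \tag{7}
$$

*The solutions of (6) form a set of dimension at least $S-F_H$.*

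*Proof.* For every agent $k$, define

$$
h_k=\sum_s(1+\gamma_s)x_{sk}>0,\qquad
\eta_k=\sum_s\gamma_sx_{sk}d_s.
$$

By (3), $h_k=\sum_\ell a_{\ell k}h_\ell$ and $\eta_k=\sum_\ell a_{\ell k}\eta_\ell$. Set

$$
a'_{\ell k}=\frac{h_\ell a_{\ell k}}{h_k},\qquad
\boldsymbol z'_{k,i}=\frac{\boldsymbol z_{k,i}+\eta_k}{h_k},\qquad
\pi'_k=\frac{\pi_k}{h_k}. \tag{8}
$$

The matrix $A'$ is left-stochastic and has the same graph as $A$. The new log-likelihood ratios are realizable, as shown in Section 2. Substitution in (2) gives

$$
\boldsymbol\lambda'_{k,i}=\frac{\boldsymbol\lambda_{k,i}+i\eta_k}{h_k}.
$$

Condition (6) says that $h_k=1$ and $\eta_k=0$ at every monitor. The monitored beliefs therefore coincide.

On $\mathcal N_s$ we have $h_k=1+\gamma_s$ and $\eta_k=\gamma_sd_s$. The internal weights are unchanged, and

$$
\boldsymbol w'_{s,i}=d_s+\frac{\boldsymbol w_{s,i}-d_s}{1+\gamma_s}.
$$

The function $k\mapsto(1+\gamma_s)x_{sk}/h_k$ solves the first equation in (3) for $A'$, with the correct values on the senders. It therefore equals $x'_{sk}$, which proves (7). The dimension bound follows from Lemma 2, part 1. ∎

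The transformation preserves homogeneity within senders and all independence relations among the agents' data.

### 3.1 Diversity Models

We now give conditions under which Theorem 1 describes the only obstruction.

**Assumption 2 (Uncorrelated Senders).** The vectors $\boldsymbol w_{1,i},\dots,\boldsymbol w_{S,i}$ are pairwise uncorrelated. □

**Assumption 3 (Diversity).** There are real-analytic maps $d(\cdot)$ and $Q(\cdot)\succeq0$ on a connected open set $\mathcal P\subseteq\mathbb R^n$ such that

$$
d_s=d(\alpha_s),\qquad\Gamma_s=\tau_sQ(\alpha_s).
$$

The observer knows these maps and $\alpha=(\alpha_1,\dots,\alpha_S)$, but not the scales $\tau_s>0$. The vectors $(1,d(\cdot))$ span $\mathbb R^H$. The matrices $Q(\cdot)$ span a space of dimension $m\ge1$. □

The scales are unknown even if the individual agents' models are known. For a homogeneous sender with independent data and single-agent covariance $Q(\alpha_s)$, the scale is $\tau_s=\sum_{\ell\in\mathcal N_s}p_\ell^2$, which depends on its hidden topology.

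One example is the family of all pairs $(d,Q)$ with $Q\succ0$. Another is the *Gaussian family*, which contains the perturbed model of [1]. Here the data have mean $\nu$, and the likelihoods are unit-variance Gaussians with means $\nu+e_\theta$, where $e_1<\dots<e_H$. The parameter is $e$, and

$$
\boldsymbol z=d+(\boldsymbol\xi-\nu)b,\qquad
d(\theta)=\frac{e_H^2-e_\theta^2}{2},\qquad
b(\theta)=e_\theta-e_H,\qquad Q=bb^\top. \tag{9}
$$

The functions $1,d(1),\dots,d(H-1)$ are linearly independent, and $b$ ranges over an open set. Both examples therefore have the largest possible value $m=H(H-1)/2$. This is at least $2H$ exactly when $H\ge5$.

Fix the graph, the monitors and the family. We call $x_s$ *learnable* if some estimator, using $\alpha$ and the monitored beliefs, converges almost surely to $x_s$ in every system satisfying Assumptions 1–3 whose parameters $(a,\tau,\alpha)$ lie outside a fixed null set. We call $s$ *essential* if every maximum $H$-routing serves it.

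**Theorem 2 (Topology Learning under Models with Diversity).** *Let Assumptions 1–3 hold.*

1. *If $s$ is not essential, then $x_s$ is not learnable.*
2. *If $F_{\lfloor m/2\rfloor}=S$, then $x_s$ is learnable for every essential $s$. The estimator does not use the graph or $N$. Its error is almost surely $O(\delta_i)$ for almost every $a$, every $\tau$, and almost every $\alpha$.*
3. *If $m\ge2H$, then the whole matrix $X$ is learnable if and only if (1) holds.*

For the proof, put $u_s=\sqrt{\tau_s}\,x_s$ and $U=[u_1,\dots,u_S]$. Assumptions 2 and 3 give

$$
C=\Phi_\alpha(U),\qquad
\Phi_\alpha(U):=\sum_su_su_s^\top\otimes Q(\alpha_s). \tag{10}
$$

The main task is to recover $U$, although its columns may be numerous and linearly dependent. We do this by singling out one solution of (10).

Write $u\odot v=uv^\top+vu^\top$. The derivative of $\Phi_\alpha$ at $U$, in a direction $E=[e_1,\dots,e_S]$, is

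$$
J_\alpha(U)E=\sum_s(u_s\odot e_s)\otimes Q(\alpha_s).
$$

For a second matrix $V=[v_1,\dots,v_S]$, put $\Delta_s=v_sv_s^\top-u_su_s^\top$. These formulas extend to complex matrices, without conjugation. We say that $U$ is *rigid for $\alpha$* if:

- **(R1)** The map $J_\alpha(U)$ is injective.
- **(R2)** Whenever $V\in\mathbb C^{K\times S}$ satisfies $\Phi_\alpha(V)=\Phi_\alpha(U)$ and

$$
\Delta_s\otimes\partial_jQ(\alpha_s)\in\operatorname{range}J_\alpha(U)\quad\text{for all }s,j, \tag{11}
$$

  all the matrices $\Delta_s$ vanish.

**Lemma 3 (Rigidity).** *If the columns of a real matrix $U$ split into $q$ linearly independent sets and $2q\le m$, then $U$ is rigid for almost every $\alpha$.*

*Proof.* See the Appendix. ∎

**Lemma 4 (Uniqueness among Rigid Solutions).** *Fix a real matrix $U$. For almost every $\alpha$, every real $V$ that is rigid for $\alpha$ and satisfies $\Phi_\alpha(V)=\Phi_\alpha(U)$ has $v_s=\pm u_s$ for all $s$.*

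*Proof.* Suppose that a rigid $V$ violates the conclusion. Apply (R2) at $V$, with $U$ as the second matrix. Together with (R1), it shows that for some $s,j$ the map

$$
(E,t)\longmapsto J_\alpha(V)E+t\,\Delta_s\otimes\partial_jQ(\alpha_s) \tag{12}
$$

is injective.

Let $\mathcal B_{sj}$ be the set of pairs $(\alpha,V)$ for which $\Phi_\alpha(V)=\Phi_\alpha(U)$ and (12) is injective. It is locally closed. Its projection onto $\alpha$ is therefore a countable union of compact sets, and is measurable.

The map (12) is the derivative of $\Phi_\alpha(V)-\Phi_\alpha(U)$ with respect to $V$ and the $j$-th coordinate of $\alpha_s$. When all other coordinates of $\alpha$ are fixed, each point of $\mathcal B_{sj}$ is thus an isolated zero of this function. There are at most countably many isolated zeros. The projection of $\mathcal B_{sj}$ meets every line in that coordinate direction in a countable set, so it is null by Fubini's theorem. Take the union over $s,j$. ∎

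*Proof of Theorem 2.* We begin with part 2. Fix $a$ as in Lemma 2, part 2, and any $\tau$. Lemmas 2–4 show that for almost every $\alpha$:

- $U$ is the only nonnegative rigid solution of (10);
- the family $\{u_s\otimes c_s:s\in T\}$ has rank $F_H(T)$ for every $T$.

For fixed $\alpha$, the set of nonnegative rigid matrices is semialgebraic, by quantifier elimination over the reals [20]. It is therefore a finite union of locally closed sets, and hence an increasing union of compact sets $\mathcal K_1\subseteq\mathcal K_2\subseteq\cdots$. These sets depend only on $K$, the family and $\alpha$.

Let $\widehat C_i$ be the estimate from Lemma 1. Choose the smallest $r\le i$ for which $\mathcal K_r$ contains a matrix $V$ with

$$
\|\Phi_\alpha(V)-\widehat C_i\|\le\delta_i.
$$

Let $\widehat U_i$ be the lexicographically first such matrix, or zero if there is none.

Let $r_0$ be the first index with $U\in\mathcal K_{r_0}$. For $r<r_0$, the compact set $\Phi_\alpha(\mathcal K_r)$ does not contain $C$. Almost surely, the procedure therefore selects $r_0$ for all large $i$. Compactness and uniqueness give $\widehat U_i\to U$. Condition (R1) then gives $\|\widehat U_i-U\|=O(\delta_i)$.

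It remains to find the scales. Let $M$ have columns $u_s\otimes c_s$. By (4),

$$
y=M\beta,\qquad\beta_s=\tau_s^{-1/2}. \tag{13}
$$

If $s$ is essential, deleting its column lowers the rank of $M$. Every vector in $\ker M$ then vanishes at $s$, so $(M^\dagger y)_s=\beta_s$. Thresholding estimates $M^\dagger y$, and hence $x_s=\beta_su_s$, with error $O(\delta_i)$.

The two properties listed above are semialgebraic in $U$, $c_s$, $Q(\alpha_s)$ and $\partial_jQ(\alpha_s)$. The set of $(a,\tau,\alpha)$ where they fail is thus Borel, and it is null by Fubini's theorem. This proves part 2.

For part 1, suppose that $s$ is not essential but $x_s$ is learnable. Fix $\alpha$ such that the exceptional pairs $(a,\tau)$ form a null set and the rank identities of Lemma 2 hold for almost every $a$.

At some $a$, the vectors $x_t\otimes c_t$ with $t\ne s$ attain rank $F_H$. A basis chosen among them stays independent on a ball of weights. By Lemma 2, part 1, it spans $x_s\otimes c_s$ throughout that ball. Hence (6) has a solution $\gamma(a)\in\mathbb R^S$ that depends smoothly on $a$ and has $\gamma_s(a)=1$.

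Apply Theorem 1 with $\varepsilon\gamma(a)$. The resulting map $(a,\tau)\mapsto(a',\tau')$ is smooth in $(\varepsilon,a,\tau)$ and is the identity at $\varepsilon=0$. For small $\varepsilon\ne0$, it is a diffeomorphism from a small ball onto an open set. Some pair and its image are therefore both non-exceptional.

Take a system with the first pair of parameters, for instance one with Gaussian evidence. Its transform has the same $\alpha$ and the same monitored beliefs. The estimator must then converge to both $x_s$ and $(1+\varepsilon)x_s$. This is impossible, since $x_s\ne0$ by Assumption 1.

Finally, all senders are essential exactly when $F_H=S$. If $m\ge2H$, this equality implies $F_{\lfloor m/2\rfloor}=S$. Part 3 follows from parts 1 and 2. ∎

**Remark.** The ambiguity can persist when the senders' distributions and likelihoods are known exactly. In the Gaussian family, let all data be independent, and let each sender have two agents with unit-variance Gaussian data and uniform initial beliefs. Suppose that everyone who listens to a sender, including its own members, weighs the two agents in the same proportion $p_1:p_2$, with $p_1\ne p_2$. The rest of the network sees only a Gaussian random walk with scale $\tau_s=p_1^2+p_2^2$. For small $\gamma$, the change of scale in (7) can be produced by changing $p$. Transforming the receiving agents as in (8) then preserves the law of the monitored beliefs.

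The factor $m/2$ in Theorem 2 is optimal.

**Theorem 3 (Sharpness of the Diversity Condition).** *For any family in Assumption 3 and any integer $q>m/2$, there is a graph with $F_q=S$ on which $X$ is not learnable. Hence (1) is sufficient on all graphs if and only if $m\ge2H$. For $H\le4$, no family has this property.*

*Proof.* Take $K=2\max(q,H)$ monitors and $S=qK$ single-agent senders. Link each sender to each monitor, with no other edges except the senders' self-loops. Then $F_q=S$, and $X$ is an arbitrary positive matrix with unit row sums.

Use independent Gaussian evidence, uninformative data at the monitors, and uniform initial beliefs. The monitored increments are i.i.d. Gaussian, so their law depends only on $(y,C)$.

Since $S\le K(K+1)/2$, there are positive vectors $x_s$ whose matrices $x_sx_s^\top$ are independent. Normalizing the rows of $X$ preserves this property, so it holds for almost every $X$. For almost every $\alpha$, all $Q(\alpha_s)$ are nonzero, and then $(X,C)$ determines $\tau$.

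If $X$ were learnable, the smooth map $(X,\tau)\mapsto(y,C)$ would thus be injective outside a null set, for some $\alpha$. Its domain has dimension $K(S-1)+S$. Its values lie in an affine space of dimension at most $K(H-1)+mK(K+1)/2$. The difference is

$$
K\big[(K+1)(q-m/2)-H\big]>0.
$$

Near a point of maximal rank, the map is a coordinate projection with fibers of positive dimension. By Fubini's theorem, it cannot be injective outside a null set.

The remaining claims follow by taking $q=H$, using Theorem 2, and noting that $m\le H(H-1)/2$. ∎

### 3.2 Gaussian Models

The estimator of Theorem 2 involves a nonconvex search, and we make no claim about its running time. In the Gaussian family, two spare hypotheses remove both the search and Assumption 2. By (9), the evidence has the form $\boldsymbol w_{s,i}=d_s+\boldsymbol n_{s,i}b_s$, with scalar noise $\boldsymbol n_{s,i}$.

**Theorem 4 (Topology Learning under Gaussian Models).** *Let the senders belong to the Gaussian family, with $\alpha$ known and $H\ge3$. Suppose that $(\boldsymbol n_{1,i},\dots,\boldsymbol n_{S,i})$ has a nonsingular covariance matrix, otherwise arbitrary and unknown. If $F_{H-2}=S$, then for almost every $(a,\alpha)$, the matrix $X$ can be estimated with error almost surely $O(\delta_i)$. Given the statistics of Lemma 1, the estimator uses $O(S)$ singular value decompositions of matrices of order at most $KH$.*

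*Proof.* By (4), the range of $C$ is the span of the vectors $x_t\otimes b_t$. Fix $s$, and suppose that

$$
v\otimes b_s=\sum_tr_t\,x_t\otimes b_t.
$$

Project the second factor onto $\mathbb R^{H-1}/\mathbb Rb_s$, which has dimension $H-2$. By Lemma 2, the projected vectors with $t\ne s$ are independent for almost every $(a,\alpha)$. Thus $r_t=0$ for $t\ne s$, and $v=r_sx_s$.

Let $\Pi$ project onto $\ker C$. We have shown that $v\mapsto\Pi(v\otimes b_s)$ has kernel $\mathbb Rx_s$. Let $u_s$ be the vector in this kernel whose entries sum to one. Since $F_H=S$, the vectors $u_s\otimes c_s$ are independent for almost every $(a,\alpha)$. Solving $y=\sum_s\beta_su_s\otimes c_s$ gives $x_s=\beta_su_s$. With thresholding, every step has error $O(\delta_i)$. ∎

### 3.3 Unknown Models

We finally drop Assumption 3. The observer now knows neither the senders' models nor their number, and the senders need not be homogeneous.

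**Theorem 5 (Topology Learning under Unknown Models).** *Let Assumptions 1 and 2 hold, and suppose that the matrices $\Gamma_s$ are nonzero and pairwise non-proportional.*

1. *If $\operatorname{rank}X=S$, the monitored beliefs alone give strongly consistent estimates of $S$ and of the pairs $(x_s,d_s)$, up to their order.*
2. *If $\operatorname{rank}X<S$, a continuum of systems on the same graph satisfy these assumptions and have identical monitored beliefs but different influences.*

*For almost every $a$, the first case occurs exactly when $F_1=S$.*

*Proof.* Apply $\operatorname{tr}(\Lambda\,\cdot)$ to each block of $C=\sum_sx_sx_s^\top\otimes\Gamma_s$ to obtain

$$
C(\Lambda)=\sum_s\operatorname{tr}(\Lambda\Gamma_s)\,x_sx_s^\top.
$$

Draw $\Lambda$ once from a density on the positive definite matrices. The ratios $r_s=\operatorname{tr}(\Lambda\Gamma_s)/\operatorname{tr}\Gamma_s$ are positive and almost surely distinct. If $\operatorname{rank}X=S$, then $C(I)$ has rank $S$ and

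$$
C(\Lambda)C(I)^\dagger=X\operatorname{diag}(r_1,\dots,r_S)X^\dagger.
$$

The nonzero eigenvalues are simple, and their eigenvectors give the directions of the $x_s$. The identity $\sum_sx_s=\mathbb 1$ fixes the scales, after which $y$ determines the $d_s$. Lemma 1, thresholding and the continuity of simple eigenvectors give consistency.

If $\operatorname{rank}X<S$, take a small nonzero $\gamma\in\ker X$ and use (8) with $\eta_k=0$. Then $\boldsymbol\lambda'_{k,i}=\boldsymbol\lambda_{k,i}/h_k$, and $h_k=1$ on $\mathcal M$. The profiles become $(1+\gamma_s)x_s$. Each sender's evidence is only rescaled, so the assumptions are preserved.

The final statement is Lemma 2 with $q=1$. ∎

## 4. Illustrative Example

Take $H=6$ and twelve uncorrelated senders from the Gaussian family, so that $m=15$. There are two monitors and two unmonitored relays, and each relay is linked to both monitors. Senders $1,\dots,6$ are linked to the first relay, and senders $7,\dots,12$ to the second.

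All twelve senders influence each monitor. The system of [1] has six equations and twelve unknowns at either monitor, so it has no unique solution. Nevertheless $F_6=12$, and Theorem 2 shows that all 24 influence weights are learnable.

Now move the link of sender 7 to the first relay. Seven senders pass through one agent, so $F_6=11$, while $F_7=12$. Senders $8,\dots,12$ are essential. Since $\lfloor m/2\rfloor=7$, their influences remain learnable. The influence of each of the other seven is not learnable, even if both relays are monitored as well. One extra link, from any of those seven senders to the second relay, restores $F_6=12$ and makes every influence learnable again.

## 5. Conclusion

For uncorrelated senders whose mean evidence and covariance shapes are known and sufficiently diverse, learning influence over a weak graph is generically equivalent to a routing problem in which every agent has capacity $H$. The equivalence holds for fully diverse families when $H\ge5$, and fails when $H\le4$. For unknown models with non-proportional covariances, the capacity is one. The number of senders can thus far exceed the number of hypotheses, provided that the graph has no narrow cut between the senders and the monitors.

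We leave open an exact graph criterion for $H\le4$ and an efficient algorithm at the full capacity $H$.

## Appendix: Proof of Lemma 3

Let $I_1,\dots,I_q$ partition $\{1,\dots,S\}$ so that $(u_s)_{s\in I_g}$ is independent for each $g$. We first prove rigidity on an open set of parameters, where the senders in each $I_g$ have nearly equal models. We then extend it to almost every parameter.

**Step 1: choice of models.** There are points $\bar\alpha_g\in\mathcal P$ and coordinates $j_g$ for which the $2q$ matrices

$$
B_g=Q(\bar\alpha_g),\qquad B'_g=\partial_{j_g}Q(\bar\alpha_g),\qquad g=1,\dots,q,
$$

are independent. Indeed, suppose that $g-1$ pairs have been chosen, and let $\bar Q$ be $Q$ modulo their span. Since $m\ge2g$, the values of $\bar Q$ span at least two dimensions. If every $\partial_j\bar Q$ were proportional to $\bar Q$ wherever $\bar Q\ne0$, then $\bar Q$ would stay on one line on some open set. By analyticity it would do so everywhere, a contradiction. The next pair can therefore be chosen.

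Extend these matrices to a basis of the symmetric matrices. Expand a tensor $Z$ in this basis along its second factor, and let $Z[B]$ denote the $K\times K$ coefficient of $B$. Define

$$
R_\varepsilon Z=\big(Z[B_g],\ \varepsilon^{-1}Z[B'_g]\big)_{g=1}^q.
$$

For $s\in I_g$, shift the coordinate $j_g$ of $\bar\alpha_g$ by $\varepsilon s$. Let $\mathcal O_\varepsilon$ be the open set on which each $\alpha_s$ is at distance less than $\varepsilon^2$ from this shifted point. Uniformly on $\mathcal O_\varepsilon$,

$$
Q(\alpha_s)=B_g+\varepsilon sB'_g+O(\varepsilon^2),\qquad
\partial_{j_g}Q(\alpha_s)=B'_g+O(\varepsilon).
$$

Consequently, as $\varepsilon\to0$ and $\widetilde U\to U$,

$$
R_\varepsilon J_\alpha(\widetilde U)\to J_0,\qquad
J_0E=\Big(\sum_{s\in I_g}u_s\odot e_s,\ \sum_{s\in I_g}s\,u_s\odot e_s\Big)_{g=1}^q. \tag{14}
$$

Also, for $s\in I_g$,

$$
R_\varepsilon\big(\Delta\otimes\varepsilon\,\partial_{j_g}Q(\alpha_s)\big)=\iota_g\Delta+O(\varepsilon\|\Delta\|), \tag{15}
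$$

where $\iota_g\Delta$ has $g$-th pair $(0,\Delta)$ and all other pairs zero.

**Step 2: the limiting map.** Fix $g$, and complete $(u_s)_{s\in I_g}$ to a basis of $\mathbb C^K$. In this basis, label the coordinate along $u_s$ by $s$. Suppose that the $g$-th pair of $J_0E$ is $(0,\Delta)$. Its first component gives

$$
e_s(s)=0,\qquad e_s(r)=0,\qquad e_s(t)+e_t(s)=0
$$

for distinct $s,t\in I_g$ and every coordinate $r$ outside $I_g$. In particular, $\Delta$ has zero diagonal in this basis.

If $\Delta=0$, then also $s\,e_s(t)+t\,e_t(s)=0$. Since $s\ne t$, both entries vanish. Applying this to every $g$ shows that $J_0$ is injective.

The zero diagonal has two further consequences, for $v\in\mathbb C^K$ and $s\in I_g$:

$$
\begin{aligned}
\iota_g(vv^\top)\in\operatorname{range}J_0&\ \Longrightarrow\ v=0,\\
\iota_g(vv^\top-u_su_s^\top)\in\operatorname{range}J_0&\ \Longrightarrow\ v=\pm u_s.
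\end{aligned} \tag{16}
$$

**Step 3: rigidity on $\mathcal O_\varepsilon$ for small $\varepsilon$.** Condition (R1) follows from (14). Suppose that (R2) fails along a sequence $\varepsilon\to0$, with parameters $\alpha\in\mathcal O_\varepsilon$ and matrices $V$.

Since $R_\varepsilon J_\alpha(U)$ converges to an injective map, a bounded sequence in its ranges has bounded preimages. Every limit of such a sequence therefore belongs to $\operatorname{range}J_0$.

Fix $s\in I_g$. If $\|v_s\|\to\infty$ along a subsequence, apply (11) and (15) to $\Delta_s/\|v_s\|^2$. A limit point gives a unit vector $v$ with $\iota_g(vv^\top)\in\operatorname{range}J_0$, contrary to (16). Hence $v_s$ is bounded. The same argument applied to $\Delta_s$ shows that every limit point of $v_s$ is $\pm u_s$.

After changing column signs and passing to a subsequence, we have $V\to U$. Since some $\Delta_s$ is nonzero, $V\ne U$. But $\Phi_\alpha$ is quadratic, so

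$$
0=\Phi_\alpha(V)-\Phi_\alpha(U)=J_\alpha\Big(\frac{U+V}{2}\Big)(V-U).
$$

By (14), the linear map on the right is eventually injective. This is a contradiction.

**Step 4: almost every parameter.** For fixed $U$, rigidity is a first-order statement over $\mathbb C$ in the entries of $Q(\alpha_s)$ and $\partial_jQ(\alpha_s)$. By quantifier elimination over $\mathbb C$ [20], it is equivalent to a Boolean combination of finitely many polynomial equations in those entries.

Each polynomial is an analytic function of $\alpha$ on the connected set $\mathcal P^S$. It therefore vanishes either identically or only on a null set. Rigidity thus has one truth value outside a null set. By Step 3 it holds on a nonempty open set, so it holds almost everywhere. ∎
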